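# Galerkin Constraints with Trainable Gaussian Bases Enforce Only the Energy Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian variational schemes fit the means and covariances of a Gaussian radial basis to data, subject to the Galerkin equations in that basis. This work determines what the constraint imposes when the basis size is unrestricted. For Poisson's equation, with or without a boundary penalty, the closure of the set of Galerkin solutions is the entire sphere $B(w,w)=F(w)$. More generally, every closed subspace of the energy space is a limit of Gaussian trial spaces. In dimension $d\ge2$ it suffices to train the means, while for $d=1$ the statement holds with trainable variances and fails with a fixed one. For $N$ trainable means and $d\ge2$, the optimal rate of convergence to a smooth, nondegenerate point of the sphere is $N^{-1/4+o(1)}$, with an exponent independent of dimension.

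## 1. Introduction

A common way to give a learned surrogate physical meaning is to require that it solve a discretized equation exactly. Actor, Gruber, Cyr, and Trask [1] do this with Gaussian radial basis functions (GRBFs). They minimize a data misfit over the shape parameters and compute the coefficients by a Galerkin solve, so the discrete residual vanishes throughout training. However, the optimizer also chooses the functions against which that residual is tested. It is therefore natural to ask which functions can be produced while the constraint holds.

Earlier work treats neighboring questions. Rowan, Maute, and Doostan [12] observe that a learned basis can become orthogonal to the solution, so that zero satisfies the weak form. Zuazua [13] and Fernández and Zuazua [7] study energy minimization over Gaussian sums, and the latter describe the limits of sums with a fixed number of centers. Limits of spaces with coalescing nodes are also classical in interpolation theory [3, 4]. These approximation results say when a Gaussian space nearly *contains* a function $w$. For $w$ to be the Galerkin solution, the whole space must in addition be nearly orthogonal to the error of $w$. We know of no earlier description of when both can be arranged. The closest results in spirit are the closure theorems of homogenization, such as [5], in which the material varies instead of the trial space.

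The contributions of this work are:

- A characterization of all limits of Gaussian trial spaces and Galerkin solutions, in every dimension;
- Upper and lower bounds with the same exponent for the number of means needed to approach a prescribed limit;
- A proof that one dimension with a fixed variance is exceptional;
- Examples in which the constrained model fits arbitrary data, or solves a different equation for all right-hand sides at once.

## 2. The results at a glance

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $\gamma\ge0$. The scheme of [1] uses the form
$$B(v,w)=\int_{\mathbb R^d}\nabla v\cdot\nabla w+\gamma\int_\Gamma vw ,$$
where $\gamma=0$ corresponds to the unbounded problem. Let $H$ be the completion of the real Schwartz space $\mathcal S$ under $\|v\|_B=B(v,v)^{1/2}$. Fix a nonzero $F\in H^*$, and let $u\in H$ solve $B(u,\cdot)=F$.

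A *GRBF space* is the span of finitely many functions $\exp\left(-\frac12(x-b)^\intercal\mathbf C^{-1}(x-b)\right)$. It is a $\mathbf C$*-space* if they all have the same covariance $\mathbf C$. The Galerkin solution in $V$ is $u_V=P_Vu$, where $P_V$ is the $B$-orthogonal projection, and the training problem of [1] is
$$\inf_V\ \sum_k|u_V(x_k)-y_k|^2. \tag{2.1}$$
Testing with $u_V$ shows that $u_V$ lies on the sphere $\Sigma$ bounding the ball $D$, where
$$\Sigma=\{w\in H: B(w,w)=F(w)\},\qquad D=\{w\in H: B(w,w)\le F(w)\}.$$

For closed subspaces, write $W_k\to W$ if $P_{W_k}\to P_W$ strongly. This is convergence in the sense of Mosco [11]. If $d\ge2$, fix any covariance $\mathbf C$ and call the $\mathbf C$-spaces *admissible*. If $d=1$, call every GRBF space admissible.

**Theorem 2.1.** *Let $d\ge1$.*

*(a) Every closed subspace of $H$ is a limit of admissible spaces.*

*(b) The closure of $\{u_V: V\text{ admissible}\}$ in $H$ is $\Sigma$. The set of weak limits of sequences of such solutions is $D$.*

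The same conclusions then hold when all covariances are trainable. The next result counts the Gaussians required.

**Theorem 2.2.** *Let $d\ge2$ and $0\neq w\in\Sigma\cap\mathcal S$. Suppose there is $r\in\mathcal S$ with $F(v)-B(w,v)=\int rv$ for all $v\in\mathcal S$. Define*
$$E_N=\inf\{\|u_V-w\|_{H^1(\mathbb R^d)}: V\text{ is spanned by at most }N\text{ Gaussians of covariance }\mathbf C\}.$$
*Then $E_N\le C_\varepsilon N^{-1/4+\varepsilon}$ for every $\varepsilon>0$. If the vector $\int r\,(xw+\mathbf C\nabla w)$ is nonzero, then also $E_N\ge cN^{-1/4}$ for some $c>0$.*

**Proposition 2.3.** *Let $d=1$ and fix a common variance. There are $F$ and $w\in\Sigma$ such that no sequence of Galerkin solutions with this variance converges to $w$ in $H$.*

To see the mechanism, take $\mathbf C=\mathbf I$ and set
$$\phi_b(x)=e^{-|x-b|^2/2},\qquad A_j=x_j+\partial_j,\qquad\text{so that}\qquad A_j\phi_b=b_j\phi_b .$$
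A trial space containing $w$ must also contain each $A_jw$, and these extra test functions detect that $w$ is wrong. Now add to $w$ a ripple of size $\tau$ and Hermite degree about $N$. Each $A_j$ amplifies the ripple by $\sqrt N$, so the useful part of the extra test functions has relative size $1/(\tau\sqrt N)$. The two errors balance at $\tau=N^{-1/4}$.

Three questions must be settled to turn this into a proof:

1. Can such a space be realized with about $N$ real means?
2. Can all of its elements be controlled at once?
3. Could another arrangement of means do better?

Sections 3 and 4 collect the tools. Section 5 answers the first two questions, and Section 6 answers the third and proves the theorems. Examples appear in Section 7. One algebraic proof and the one-dimensional arguments are deferred to Appendix A.

## 3. Approximation with Colliding Gaussians

Unmarked norms $\|\cdot\|$ are those of $L^2(\mathbb R^d)$. The trace theorem gives $\|\nabla v\|\le\|v\|_B\le C\|v\|_{H^1}$.

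Let $h_\alpha$ be the orthonormal Hermite functions and write $\hat v_\alpha=\int vh_\alpha$. Then $\|h_\alpha\|_{H^1}^2=1+|\alpha|+d/2$, and $|h_\alpha|\le1$ by [10]. For a linear functional $\mu$ on $\mathbb R[z]=\mathbb R[z_1,\dots,z_d]$, put
$$T\mu=\sum_\alpha\frac{\mu(z^\alpha)}{\sqrt{\alpha!}}\,h_\alpha$$
whenever the series converges. By the Hermite generating function, $T$ maps evaluation at $b\in\mathbb R^d$ to a positive multiple of $\phi_{\sqrt2\,b}$.

**Definition 3.1.** An $M$-dimensional space of functionals on $\mathbb R[z]$ is *attainable from* $U\subset\mathbb R^d$ if it has a basis $\mu_1,\dots,\mu_M$ with the following property. There are sets $Z_k\subset U$ of at most $M$ points, and combinations $\mu_j^k$ of evaluations on $Z_k$, such that $\mu_j^k(G)\to\mu_j(G)$ for every $j$ and every polynomial $G$.

By a diagonal argument, an $M$-dimensional space is attainable from $U$ if it has a basis that is a pointwise limit of bases of such spaces.

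**Lemma 3.2.** *If $U=[-1,1]^d$ in Definition 3.1, then $T\mu_j^k\to T\mu_j$ in $H^1\cap L^\infty$.*

*Proof.* In each variable there is a monic polynomial of degree $M$ vanishing on $Z_k$, whose coefficients have absolute sum at most $2^M$. The resulting recurrences give
$$|\mu_j^k(z^\alpha)|\le2^{M|\alpha|}\max_{|\beta|_\infty<M}|\mu_j^k(z^\beta)|\le C\,2^{M|\alpha|}.$$
Dominated convergence therefore applies to the series defining $T$. ∎

We also need three estimates for Hermite expansions. For an integer $m\ge1$ and $d\geq 2$, let
$$Q=\{0,\dots,m-1\}^d,\qquad\alpha^0=m(e_1+e_2),\qquad Q^+=\alpha^0+Q,\qquad x^0=\sqrt{3m}\,(e_1+e_2).$$

**Lemma 3.3.**

*(a) If $w\in\mathcal S$ and $g=w(\cdot-x^0)$, then $\sum_{\alpha\notin Q^+}(1+|\alpha|)|\hat g_\alpha|=O(m^{-k})$ for every $k$.*

*(b) If $\min(\alpha_1,\alpha_2)<m$ and $|x-x^0|\le\sqrt m/10$, then $|h_\alpha(x)|\le e^{-m/20}$.*

*(c) For $v\in\mathcal S$, $1\le i\le d$, and $l\ge1$,*
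$$\sqrt{\alpha_i+1}\,|\hat v_\alpha|\le\sqrt2\sum_{p=0}^{l-1}\big|\widehat{(\partial_iv)}_{\alpha+(2p+1)e_i}\big|+\sqrt{\alpha_i+2l+1}\,|\hat v_{\alpha+2le_i}|.$$

*Proof.* (a) The operator $\mathsf N_j=(x_j^2-\partial_j^2-1)/2$ has eigenvalue $\alpha_j$ on $h_\alpha$. Put $\bar\alpha=\frac32\alpha^0$. Translation by $x^0$ conjugates $\mathsf N_j-\bar\alpha_j$ to $\mathsf N_j+x^0_jx_j$, and hence $|\alpha-\bar\alpha|_\infty^k|\hat g_\alpha|\le C_km^{k/2}$. Outside $Q^+$ we have $|\alpha-\bar\alpha|_\infty\ge m/2$, and summation gives the claim.

(b) For $k<m$ and $x\ge\frac32\sqrt m$, the coefficient in $h_k''=(x^2-2k-1)h_k$ is at least $m/4$. The maximum principle gives $|h_k(x)|\le\exp\left(-\frac12\sqrt m\,(x-\frac32\sqrt m)\right)$ there. In the stated ball, $x_1,x_2\ge\frac85\sqrt m$.

(c) Iterate the identity $\sqrt2\,\widehat{(\partial_iv)}_{\alpha+e_i}=\sqrt{\alpha_i+2}\,\hat v_{\alpha+2e_i}-\sqrt{\alpha_i+1}\,\hat v_\alpha$. ∎

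Finally, let $\mathcal G_M$ be the set of sums $\sum_jp_j\phi_{b_j}$ with real means and real polynomials satisfying $\sum_j(1+\deg p_j)\le M$. The following is the $L^2$ case of a theorem of Erdélyi, after rescaling.

**Theorem 3.4** ([6]). *For $d=1$ there is an absolute constant $C$ such that $\|v^{(k)}\|\le(CkM)^{k/2}\|v\|$ for all $v\in\mathcal G_M$ and $k\ge1$.*

**Corollary 3.5.** *Fix $j$ and let $(U_sv)(x)=e^{\mathrm isx_j-s^2/2}\,v(x+\mathrm ise_j)$. Then $\|U_sv\|_{H^1}\le C\|v\|_{H^1}$ for all $v\in\mathcal G_{2N}$ and $|s|\le N^{-1/2}$.*

*Proof.* On each line parallel to $e_j$, the function $v$ and its first derivatives belong to the univariate class $\mathcal G_{4N}$. Thus $\|\partial_j^kv\|_{H^1}\le(4CkN)^{k/2}\|v\|_{H^1}$. Now sum the Taylor series of $v(x+\mathrm ise_j)$. ∎

## 4. The trained scheme as a family of projections

Let $\mathcal L$ be the set of limits of admissible spaces. Since $H$ is separable, the strong and weak operator topologies are metrizable on contractions. In particular, $\mathcal L$ is closed under limits. The formula $P_{W+\mathbb Ry}=P_W+P_{\mathbb R(y-P_Wy)}$ shows that
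$$W_k\to W\ \text{ and }\ y\notin W\quad\Longrightarrow\quad W_k+\mathbb Ry\to W+\mathbb Ry. \tag{4.1}$$

**Lemma 4.1.** *If $W\in\mathcal L$ and $V$ is admissible, then $W+V\in\mathcal L$. If $\mathbb Rw\in\mathcal L$ for every nonzero $w\in\mathcal S$, then $\mathcal L$ contains every closed subspace.*

*Proof.* For the first claim, add the Gaussians of $V$ one at a time using (4.1), skipping any that are already in the space.

Under the second hypothesis, $\mathcal L$ contains every line by density. Suppose $V_k\to W$ with $V_k$ admissible, and let $y\notin W$. Then $\mathbb Ry+V_k\in\mathcal L$ by the first claim, so $W+\mathbb Ry\in\mathcal L$ by (4.1). By induction, $\mathcal L$ contains all nonzero finite-dimensional subspaces. Every closed subspace is a limit of these. ∎

Weak limits are handled by a classical dilation argument; see Halmos [9].

**Lemma 4.2.** *Every self-adjoint operator $0\le S\le I$ on $H$ is a weak limit of finite-rank orthogonal projections.*

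*Proof.* Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of the compression of $S$ to a finite-dimensional subspace $E$. Choose orthonormal vectors $v_i'\perp E$. The projection onto the span of the vectors $\sqrt{\lambda_i}\,v_i+\sqrt{1-\lambda_i}\,v_i'$ has the same compression to $E$. Let $E$ run through an increasing sequence with dense union. ∎

## 5. Construction of the Trial Spaces

Let $d\ge2$, let $\nu\ge3$ be an integer, and put $n=\nu m$. Let $I_0\subset\mathbb R[z]$ be the ideal generated by
$$z_i^mz_j^m\ \ (i<j,\ j\ge3),\qquad z_1^mz_2^{2m},\qquad z_1^{2m}z_2^m,\qquad z_i^{n+m}\ \ (1\le i\le d).$$
A monomial $z^\alpha$ lies outside $I_0$ exactly when
$$|\alpha|_\infty<n+m,\quad\text{and either }\alpha\in Q^+\text{ or at most one entry of }\alpha\text{ is at least }m. \tag{5.1}$$
For $a\in\operatorname{span}\{z^\beta:\beta\in Q\}$, define
$$I_a=I_0+\big(z^{\alpha^0}-z_2^na,\ \ z_i^n-z_j^n\ (i\ne j)\big).$$

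**Lemma 5.1.** *The space $I_a^\perp$ of functionals vanishing on $I_a$ has dimension $m^d(d(\nu-1)+2)$ and is attainable from $[-1,1]^d$.*

*Proof.* See Appendix A.1. ∎

The polynomial $a$ is arbitrary, and it will be used to encode the target function.

**Theorem 5.2.** *Let $d\ge2$, $w\in\mathcal S$, and $0<\varepsilon<1/4$, and put $\eta=\varepsilon/(6d)$. For all large $N$ there are a $\mathbf C$-space $V_N$ spanned by at most $N$ Gaussians, an element $w_N\in V_N$, and a linear functional $\ell$ on $V_N$ such that, for every $v\in V_N$,*
$$\|w_N-w\|_{H^1}\le CN^{-1/4+\varepsilon}, \tag{5.2}$$
$$\sup_{|x|\le N^\eta}|v(x)-\ell(v)w(x)|\le CN^{-1/4+\varepsilon}\|\nabla v\|, \tag{5.3}$$
$$\|v\|\le CN^{\varepsilon}\|\nabla v\|. \tag{5.4}$$
*The constant $C$ is independent of $N$ and $v$.*

*Proof.* Take $m=\lceil N^{3\eta}\rceil$ and $\nu=\lfloor N/(dm^d)\rfloor$. Then $\dim I_a^\perp\le N$, $n\asymp Nm^{1-d}$, and $m^{2d}\asymp N^\varepsilon$. For large $N$ we also have $\nu\ge3$ and $n\ge4(2m)^d$.

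A linear change of variables reduces the problem to $\mathbf C=\mathbf I$. We construct the space for $g=w(\cdot-x^0)$ and translate back at the end. Since $N^\eta=o(\sqrt m)$, it suffices to prove (5.3) on the ball $|x-x^0|\le\sqrt m/10$.

*Step 1: the target and its ripple.* Set
$$\beta^*=(m-1,\dots,m-1),\qquad\alpha^i=ne_i+\beta^*\ \ (1\le i\le d),\qquad\kappa=n^{-3/4}\sqrt{\alpha^i!}\,.$$
The number $\kappa$ does not depend on $i$. Let $\omega_\alpha=\sqrt{\alpha!}\,\hat g_\alpha$ for $\alpha\in Q^+$, and $\omega_\alpha=0$ otherwise. Define
$$a=\kappa^{-1}\sum_{\beta\in Q}\omega_{\alpha^0+\beta}\,z^{\beta^*-\beta},\qquad V=T(I_a^\perp),\qquad\tilde g=\sum_{\alpha\in Q^+}\hat g_\alpha h_\alpha+n^{-3/4}\sum_{i=1}^dh_{\alpha^i}.$$
Lemma 3.3(a) gives $\|\tilde g-g\|_{H^1}\le Cn^{-1/4}$, which is the bound required in (5.2).

To see that $\tilde g\in V$, write $\tilde g=T\mu^*$. By (5.1), $\mu^*$ vanishes on $I_0$. For every $i$, the value $\mu^*(z_i^nz^\beta)$ is $\kappa$ when $\beta=\beta^*$ and is zero otherwise. Therefore $\mu^*$ vanishes on all multiples of $z_i^n-z_j^n$. Moreover, for every multi-index $\beta$,
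$$\mu^*(z_2^naz^\beta)=\omega_{\alpha^0+\beta}=\mu^*(z^{\alpha^0+\beta}).$$
Thus $\mu^*\in I_a^\perp$.

*Step 2: the $L^2$ bound.* Let $v=T\mu\in V$. Its Hermite coefficients are supported in the set (5.1). Let $\mathsf S_i$ be the shift $(\mathsf S_i\hat v)_\alpha=\hat v_{\alpha+2me_i}$. Taking $\ell^2$ norms in Lemma 3.3(c) with $l=m$ gives
$$\|\hat v\|_{\ell^2}\le\sqrt2\,m\|\nabla v\|+\sqrt{2m+1}\,\|\mathsf S_1\hat v\|_{\ell^2},$$
$$\|\mathsf S_1\hat v\|_{\ell^2}\le\sqrt2\,m\|\nabla v\|+\sqrt{2m+1}\,\|\mathsf S_2\mathsf S_1\hat v\|_{\ell^2}.$$
The last term vanishes by (5.1). Hence $\|v\|\le Cm^{3/2}\|\nabla v\|$, which gives (5.4).

*Step 3: the coefficients on $Q^+$.* For $\delta\in Q$, define
$$\ell_\delta(v)=\kappa^{-1}\mu(z_i^nz^{\beta^*-\delta})=n^{3/4}\sqrt{\frac{(\alpha^i-\delta)!}{\alpha^i!}}\ \hat v_{\alpha^i-\delta}.$$
This number is independent of $i$, because $z_i^n-z_j^n\in I_a$. Choose $i$ with $\delta_i=|\delta|_\infty=:k$. The ratio of factorials is then at most $n^{-k}$. The $i$th entry of $\alpha^i-\delta$ is at least $n$, and adding $2(k+1)$ to it leaves the set (5.1). Lemma 3.3(c) with $l=k+1$ therefore yields
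$$|\ell_\delta(v)|\le\sqrt2\,(k+1)\,n^{1/4-k/2}\,\|\nabla v\|. \tag{5.5}$$

Now let $\alpha=\alpha^0+\beta\in Q^+$. Since $z_2^nz_j^m\in I_0$ for every $j$,
$$\mu(z^\alpha)=\mu(z_2^naz^\beta)=\sum_{\delta\in Q}\omega_{\alpha+\delta}\,\ell_\delta(v).$$
Divide by $\sqrt{\alpha!}$ and use $|\omega_{\alpha+\delta}|\le(2m)^{d|\delta|_\infty/2}\sqrt{\alpha!}\,\|w\|$. Writing $\ell=\ell_0$, we obtain
$$|\hat v_\alpha-\ell(v)\hat g_\alpha|\le Cn^{1/4}\|\nabla v\|\sum_{k\ge1}(k+1)^{d+1}\left(\frac{(2m)^d}{n}\right)^{k/2}\le Cm^{d/2}n^{-1/4}\|\nabla v\|. \tag{5.6}$$

*Step 4: the pointwise bound.* Decompose
$$v-\ell(v)g=\sum_{\alpha\in Q^+}\big(\hat v_\alpha-\ell(v)\hat g_\alpha\big)h_\alpha+\sum_{\alpha\notin Q^+}\hat v_\alpha h_\alpha-\ell(v)\sum_{\alpha\notin Q^+}\hat g_\alpha h_\alpha .$$
By (5.6), the first sum is uniformly at most $Cm^{3d/2}n^{-1/4}\|\nabla v\|\le CN^{-1/4+\varepsilon}\|\nabla v\|$. On the ball $|x-x^0|\le\sqrt m/10$, the second is at most $e^{-m/20}(n+m)^{d/2}\|v\|$, by (5.1) and Lemma 3.3(b). By Step 2, this is $O(N^{-k})\|\nabla v\|$ for every $k$. The same holds for the third term, by (5.5) and Lemma 3.3(a). This proves (5.3).

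*Step 5: passage to distinct Gaussians.* Fix $N$ and let $M=\dim V$. By Lemmas 5.1 and 3.2, a basis of $V$ can be approximated arbitrarily well in $H^1\cap L^\infty$ by elements of a space $V_N$ spanned by at most $M$ Gaussians. Close approximations are linearly independent, so they span $V_N$. Transfer $\tilde g$ and $\ell$ to $V_N$ by matching the two bases. Since $\|\nabla\cdot\|$ is a norm on the finite-dimensional space $V$, a sufficiently close approximation preserves all three estimates with doubled constants. ∎

## 6. Application: Poisson's Equation

We first identify the Galerkin solutions in these spaces.

**Proposition 6.1.** *Let $w\ne0$ in Theorem 5.2. For every $y\in H$, the projections $P_{V_N}y$ converge to $P_{\mathbb Rw}y$ in $H$ and locally uniformly.*

*Proof.* Choose $\psi\in C_c^\infty$ and $j$ with $\int w\,\partial_j\psi\ne0$. Testing $v-\ell(v)w$ against $\partial_j\psi$ and using (5.3) gives
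$$|\ell(v)|\le C\|\nabla v\|\qquad(v\in V_N). \tag{6.1}$$
The sequence $v_N=P_{V_N}y$ is bounded in $H$. Along any subsequence with $\ell(v_N)\to\lambda$, estimate (5.3) shows that $v_N\to\lambda w$ locally uniformly. The gradients then converge weakly and the traces converge, so $v_N\rightharpoonup\lambda w$ in $H$.

Passing to the limit in $B(v_N,w_N)=B(y,w_N)$ gives $\lambda=B(y,w)/B(w,w)$. Thus the whole sequence converges weakly and locally uniformly to $P_{\mathbb Rw}y$. The convergence is strong because $\|v_N\|_B^2=B(y,v_N)\to\|P_{\mathbb Rw}y\|_B^2$. ∎

*Proof of Theorem 2.1.* Every line spanned by a Schwartz function belongs to $\mathcal L$. This is Proposition 6.1 for $d\ge2$ and Appendix A.2 for $d=1$. Lemma 4.1 gives (a).

Every $u_V$ lies in the closed set $\Sigma$ and in the weakly closed set $D$. Conversely, if $w\in\Sigma$, then $w=P_{\mathbb Rw}u$ and (a) applies. If $0\ne w\in D$, the operator $Sv=B(w,v)w/F(w)$ satisfies $0\le S\le I$ and $Su=w$. By (a) and Lemma 4.2, it is a weak limit of projections onto admissible spaces. ∎

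*Proof of Theorem 2.2.* The Galerkin equations read
$$B(u_V-w,v)=\int rv\qquad(v\in V), \tag{6.2}$$
and $w\in\Sigma$ means that $\int rw=0$.

*Upper bound.* For $v\in V_N$, write $\int rv=\int r\,(v-\ell(v)w)$. Use (5.3) on $|x|\le N^\eta$. On the complement, use (5.4), (6.1), and the rapid decay of $r$. This gives $|\int rv|\le CN^{-1/4+\varepsilon}\|\nabla v\|$. For $v=u_{V_N}-w_N$ it follows that
$$\|v\|_B^2=\int rv+B(w-w_N,v)\le CN^{-1/4+\varepsilon}\|v\|_B .$$
By (5.2) and (5.4), $\|u_{V_N}-w\|_{H^1}\le CN^{-1/4+2\varepsilon}$, and $\varepsilon$ is arbitrary.

*Lower bound.* The argument uses only (6.2) and the boundedness of $B$ on $H^1$, so we may change variables to make $\mathbf C=\mathbf I$. Choose $j$ with $\theta=\int rA_jw\ne0$, and write $A=A_j$ and $A^*=x_j-\partial_j$. The operators in Corollary 3.5 satisfy
$$U_s\phi_b=e^{\mathrm isb_j}\phi_b,\qquad\partial_sU_s=\mathrm iAU_s=\mathrm iU_sA .$$
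Let $V$ be spanned by at most $N$ Gaussians with arbitrary means. Put $t=N^{-1/2}$ and $E=\|u_V-w\|_{H^1}$; we may assume $E\le1$. The first identity shows that $v=\operatorname{Im}U_tu_V$ belongs to $V$.

Let $\bar w$ be the Hermite truncation of $w$ to total degree less than $N$. Then $\bar w$ and $A\bar w$ belong to $\mathcal G_N$, with $\|w-\bar w\|_{H^1}\le Ct$ and $\|A\bar w\|_{H^1}\le C$. Corollary 3.5 gives
$$\|v\|_{H^1}\le\|U_t(u_V-\bar w)\|_{H^1}+\int_0^t\|U_sA\bar w\|_{H^1}\,ds\le C(E+t).$$
On the other hand, the second derivative of $s\mapsto\int r\,U_su_V$ is $-\int(A^{*2}r)\,U_su_V$, which is uniformly bounded on $[0,t]$. Taylor's formula yields
$$\int rv=t\int(A^*r)\,u_V+O(t^2)=t\theta+O(tE+t^2).$$
Inserting both estimates into (6.2) gives $t|\theta|\le C(E+t)^2$. Hence $E\ge cN^{-1/4}$ for large $N$. Since $E_N$ is nonincreasing, the bound holds for all $N$ after decreasing $c$. ∎

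## 7. Examples

### 7.1. Convergence to a Wrong Solution

Take $d\ge2$, $\gamma=0$, and $\mathbf C=\mathbf I$. Consider the Poisson problem with exact solution $u=(1+x_1)\phi_0$, and let $w=x_1\phi_0$. Then $r=-\Delta\phi_0$, and $w\in\Sigma$ by parity. Since $A_1w=\phi_0$, we have $\int rA_1w=\|\nabla\phi_0\|^2>0$.

Exact Galerkin solutions can therefore converge to $w\neq u$, and the best rate is $N^{-1/4+o(1)}$. This slow rate is due entirely to the constraint, since two colliding Gaussians already approximate $w$ arbitrarily well.

### 7.2. Training on Arbitrary Data

**Corollary 7.1.**

*(a) If $d\ge2$, the infimum (2.1) over admissible spaces is zero for any finitely many distinct points $x_k$ and any values $y_k$.*

*(b) If $\gamma>0$ or $d\ge3$, then for every $y\in L^2(\Omega)$,*
$$\inf_{V\text{ admissible}}\|u_V-y\|_{L^2(\Omega)}=\min_{w\in D}\|w-y\|_{L^2(\Omega)} .$$

*Proof.* (a) For $d\ge2$ there are smooth cutoffs equal to one at a point, with arbitrarily small support and $H^1$ norm. Hence the Schwartz functions interpolating the data are dense in $H$. Choose one, $w_0$, so close to $u/2$ that $B(w_0,w_0)<F(w_0)$.

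Choose $\psi\in\mathcal S$ vanishing at every $x_k$ and linearly independent of $w_0$. For some real $s$, the nonzero interpolant $w=w_0+s\psi$ lies in $\Sigma$. Proposition 6.1 gives $u_{V_N}\to w$ locally uniformly.

(b) Under these hypotheses, restriction $H\to L^2(\Omega)$ is compact. Apply Theorem 2.1(b). ∎

Thus, with a continuous misfit, the nonconvex training problem relaxes to a convex problem with a single scalar constraint.

### 7.3. Learning a Different Equation

Reusing a trained basis for new right-hand sides does not by itself enforce the equation.

**Corollary 7.2.** *Let $\tilde H\subset H$ be a linear subspace that is complete under an inner product $\tilde B\ge B$. There are admissible spaces $V_k$, independent of $F$, such that for every $F\in H^*$ the solutions $u_{V_k}$ converge weakly in $H$ to the solution $\tilde u\in\tilde H$ of*
$$\tilde B(\tilde u,v)=F(v)\qquad(v\in\tilde H).$$

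*Proof.* The inclusion $J:\tilde H\to H$ is a contraction, and $\tilde u=JJ^*u$. Apply Lemma 4.2 and Theorem 2.1(a) to $S=JJ^*$. ∎

For instance, Galerkin systems assembled from the whole-space Laplacian alone can reproduce the Dirichlet problem on $\Omega$ for $-\nabla\cdot(k\nabla\tilde u)+q\tilde u$, with any bounded measurable $k\ge1$ and $q\ge0$.

## 8. Discussion and Conclusions

With a trainable Gaussian basis of unrestricted size, a vanishing Galerkin residual certifies the energy identity and no further closed condition on the solution. Any additional fidelity must come from the data, the limited basis size, or the optimizer. This is compatible with the accurate results of [1], whose training data are sampled from the exact solution.

The theorems concern which bases exist. The constructed means nearly collide, and we do not claim that gradient descent finds them or that they are usable in floating-point arithmetic. The lower bound in Theorem 2.2 assumes a fixed common covariance. The optimal rate with free covariances remains open, as does the description of the limits under a bound on the condition number. The fixed-budget analyses of collisions in [7, 8] may be useful for the latter.

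## Appendix A: Deferred Proofs

### A.1. Attainability with Real Means

*Proof of Lemma 5.1.* We use the standard algebraic device of pulling back a simpler ideal by a finite polynomial map, taking care to keep all points real.

*Step 1: a simpler ideal.* In $\mathbb R[\zeta_1,\dots,\zeta_d]$, let $J$ be the ideal generated by $\zeta_i\zeta_j$ and $\zeta_i^\nu-\zeta_j^\nu$ for $i\ne j$. Write $[\zeta^\alpha]$ for the coefficient functionals. Then $J^\perp$ has the basis
$$[1],\qquad[\zeta_i^l]\ \ (1\le i\le d,\ 1\le l<\nu),\qquad\sum_i[\zeta_i^\nu],$$
and so has dimension $d(\nu-1)+2$. We claim that it is attainable from every neighborhood of $0$.

Choose the vertices $p_0,\dots,p_d$ of a regular simplex with $\sum p_k=0$ and $\sum p_kp_k^\intercal=\mathbf I$. As $s\to0$,
$$\frac1s\sum_kp_k\,G(sp_k)\to\nabla G(0),\qquad\frac2{s^2}\sum_k\big(G(sp_k)-G(0)\big)\to\Delta G(0).$$
So the span of the $d+2$ functionals $G(0)$, $\partial_iG(0)$, $\Delta G(0)$ is attainable. Add the evaluations at $k\tau e_i$ for $1\le i\le d$ and $1\le k\le\nu-2$, with $\tau$ small. The result is an attainable space of dimension $\dim J^\perp$.

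This space contains the divided difference on each axis with nodes $0,0,\tau,\dots,(l-1)\tau$, for $1\le l<\nu$. It also contains the sum over all axes of the divided differences with nodes $0,0,0,\tau,\dots,(\nu-2)\tau$, because the coefficient of $\partial_i^2G(0)$ in these does not depend on $i$. Letting $\tau\to0$ proves the claim.

*Step 2: the pullback.* Define
$$\Phi_1=z_1^m-z_2^{n-m}a,\qquad\Phi_j=z_j^m\quad(j\ge2),$$
and let $I'$ be the ideal generated by $\{G\circ\Phi:G\in J\}$. Modulo $I'$ we have
$$z_i^mz_j^m\equiv0\ \ (2\le i<j),\qquad z_i^{n+m}\equiv0\ \ (i\ge2),\qquad z_1^mz_j^m\equiv z_2^{n-m}z_j^ma\ \ (j\ge2).$$
For $j\ge3$, the last relation gives $z_1^mz_j^m\equiv0$. For $j=2$ it gives $z^{\alpha^0}\equiv z_2^na$, then $z_1^mz_2^{2m}\equiv0$, and then $z_1^{2m}z_2^m\equiv0$.

Since $n\ge3m$, the binomial theorem shows that $\Phi_1^\nu-z_1^n\in(z_1^mz_2^{2m},z_2^{n+m})$. Consequently $z_1^{n+m}\equiv z_1^mz_2^n\equiv0$, and so $I_0\subset I'$. Modulo $I_0$, the generators of $I'$ reduce to zero or to the remaining generators of $I_a$, each of which occurs. Thus $I'=I_a$.

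*Step 3: real fibers.* Let $\pi_s(x)=\prod_{k=1}^m(x-ks)$, and set
$$\Phi_1^s=\pi_s(z_1)-z_2^{n-m}a,\qquad\Phi_j^s=\pi_s(z_j)\quad(j\ge2).$$
Each $\Phi_j^s$ is monic of degree $m$ in $z_j$. Repeated division, first in $z_1$ and then in the other variables, gives every polynomial a unique expansion
$$G=\sum_{\beta\in Q}z^\beta\,(G_\beta^s\circ\Phi^s),$$
where $G_\beta^s\in\mathbb R[\zeta]$ depends polynomially on $s$. Let $\mathcal M_s$ consist of the functionals $G\mapsto\sum_\beta\lambda_\beta(G_\beta^s)$ with $\lambda_\beta\in J^\perp$. It has dimension $m^d\dim J^\perp$, and $\mathcal M_0=I_a^\perp$ by Step 2. It remains to show that $\mathcal M_s$ is attainable for small $s>0$.

Put $z=sy$ with $y_2,\dots,y_d\in\{1,\dots,m\}$. Then $s^{-m}\Phi_1^s$ differs from $\pi_1(y_1)$ by a polynomial in $y_1$ with coefficients $O(s^{n-2m})$. Hence $\Phi^s$ has $m^d$ distinct real zeros in $(-1,1)^d$, all with nonzero Jacobian. By the inverse function theorem, every $\zeta$ in some neighborhood $U$ of $0$ has $m^d$ distinct preimages in this cube.

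The evaluations at these preimages are linearly independent and lie in the span of the $m^d$ functionals $G\mapsto G_\beta^s(\zeta)$. The two spans therefore coincide. Now attain $J^\perp$ from $U$ as in Step 1, and replace each point by its preimages. This attains $\mathcal M_s$ from $[-1,1]^d$. ∎

### A.2. Trainable Variances on the Line

We show that $\mathbb Rw\in\mathcal L$ for every nonzero $w\in\mathcal S(\mathbb R)$. Let
$$X=\{v\in H^1_{\rm loc}(\mathbb R):v'\in L^2\},\qquad\|v\|_X^2=\|v'\|^2+v(0)^2 .$$
The space $\mathcal S$ is dense in $X$. If $\gamma>0$, then $H=X$ with an equivalent norm, and the argument below applies to either inner product. If $\gamma=0$, then $X=H\oplus\mathbb R1$ orthogonally. In that case, $V_k\to\mathbb Rw$ in $X$ implies $V_k+\mathbb R1\to\mathbb Rw+\mathbb R1$ by (4.1), and hence $V_k\to\mathbb Rw$ in $H$. It is therefore enough to work in $X$. For a finite set $K$, let $X_K=\{v\in X:v|_K=0\}$.

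*Step 1: $X_K\in\mathcal L$.* Put $\sigma=k^{-3}$ and $h=\sigma^{3/2}$. Let $V_k$ consist of the sums
$$v=\sum_jc_j\,e^{-(x-jh)^2/(2\sigma^2)}$$
over the integers $j$ with $|jh|\le k$ and $\operatorname{dist}(jh,K)\ge1/k$. Plancherel's identity gives
$$\|v'\|^2\ge\sigma^2\int_{\pi/h}^{3\pi/h}\xi^2e^{-\sigma^2\xi^2}\Big|\sum_jc_je^{-\mathrm ijh\xi}\Big|^2d\xi\ge e^{-9\pi^2k^3}\sum_jc_j^2 .$$
For $x\in K$, it follows that $|v(x)|^2\le(2k/h+1)\,e^{9\pi^2k^3-k^4}\|v'\|^2$. Thus $P_{V_k}\to0$ on $X_K^\perp$.

Now let $\psi\in C_c^\infty(\mathbb R\setminus K)$, and let $G_\sigma$ be the centered Gaussian density of variance $\sigma^2$. The usual quasi-interpolant $h\sum_j\psi(jh)G_\sigma(\cdot-jh)$ (cf. [2]) lies in $V_k$ for large $k$. By the Euler–Maclaurin formula, its $H^1$ distance from $\psi*G_\sigma$ is at most
$$Ch^4\int\big\|\partial_y^4\big(\psi(y)G_\sigma(\cdot-y)\big)\big\|_{H^1}\,dy\le Ch^4\sigma^{-11/2}=C\sigma^{1/2}.$$
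Since $\psi*G_\sigma\to\psi$ in $H^1$, and such $\psi$ are dense in $X_K$, we conclude that $V_k\to X_K$.

*Step 2: coupling neighboring points.* Fix $K_0=\{x_1,\dots,x_p\}$ with $w|_{K_0}\ne0$. Let $x_i'=x_i+\theta$, where $\theta>0$ is smaller than every gap in $K_0$, and put $K=K_0\cup\{x_1',\dots,x_p'\}$.

Given $\lambda_i>0$, consider the Gaussian with variance $\sigma^2$ and mean $x_i+\theta/2-\sigma^2\theta^{-1}\log\lambda_i$, scaled to equal $1$ at $x_i'$. It equals $\lambda_i$ at $x_i$, and it tends to zero at the other points of $K$ as $\sigma\to0$. Add these $p$ Gaussians to $X_K$ using Lemma 4.1, and pass to the limit in $X/X_K\cong\mathbb R^K$. This gives
$$W_\lambda=\{v:v(x_i)=\lambda_iv(x_i')\text{ for all }i\}\in\mathcal L .$$

*Step 3: adding one distant Gaussian.* As $b\to+\infty$, the ratios $\phi_b(x_i)/\phi_b(x_i')$ tend to zero. Choose $s_b>0$ so small that the numbers
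$$\lambda_i=\frac{(\phi_b-s_bw)(x_i)}{(\phi_b-s_bw)(x_i')}$$
are positive and also tend to zero. Then $\phi_b-s_bw\in W_\lambda$, and so
$$W_\lambda+\mathbb Rw=W_\lambda+\mathbb R\phi_b\in\mathcal L .$$
Since $W_\lambda\to X_{K_0}$ and $w\notin X_{K_0}$, (4.1) gives $X_{K_0}+\mathbb Rw\in\mathcal L$. Finally, let $K_0$ increase to a dense subset of $\mathbb R$. Then $X_{K_0}\to\{0\}$, and (4.1) gives $\mathbb Rw\in\mathcal L$. ∎

### A.3. A Fixed Variance on the Line

*Proof of Proposition 2.3.* We use only the bounds $c\|v'\|\le\|v\|_B\le C\|v\|_X$, so we may rescale the variance to one. Spaces and functionals are complexified where needed. Write $A=x+\partial$, $A^*=x-\partial$, and $\phi_z(x)=e^{-(x-z)^2/2}$ for $z\in\mathbb C$. The operator
$$(R_zv)(x)=\int_0^x\frac{\phi_z(x)}{\phi_z(y)}\,v(y)\,dy$$
is a right inverse of $A-z$.

We first check that $R_z$ is bounded on $X$, uniformly for $|z|<2$. Its kernel is at most $Ce^{-(1+|x|)|x-y|/4}$ for $y$ between $0$ and $x$. Hence $R_z$ is bounded on $L^2$, and it maps functions of size $(1+|x|)^p$ to functions of size $(1+|x|)^{p-1}$ for $p=\pm\frac12$. Every $v\in X$ satisfies $|v(x)|\le(1+|x|)^{1/2}\|v\|_X$. Differentiating $(A-z)R_zv=v$ gives
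$$(R_zv)'=R_z(v')-R_z^2v+v(0)\,\phi_z/\phi_z(0),$$
and each term has $L^2$ norm at most $C\|v\|_X$. Since $R_zv$ is pointwise holomorphic in $z$, this uniform bound also makes $z\mapsto R_z$ continuous in operator norm.

Choose an even real $\rho\in\mathcal S$ with
$$\int\rho=1,\qquad\int\rho\,\phi_0=1,\qquad\int(x^2+2)\rho=0 .$$
Then $r=(A^{*2}+1)\rho$ is even and has mean zero, so it defines an element of $H^*$. Put $w=x\phi_0$ and $F(v)=B(w,v)+\int rv$. By parity, $w\in\Sigma$.

Suppose that $u_k=u_{V_k}\to w$ in $H$, where each $V_k$ is spanned by real translates of $\phi_0$. The functionals $r_k=F-B(u_k,\cdot)$ vanish on $V_k$ and converge to $r$ in $X^*$. The entire functions $z\mapsto r_k(\phi_z)$ therefore converge locally uniformly to $(z^2+1)\int\rho\,\phi_z$, which is not identically zero. By Hurwitz's theorem, they have zeros $z_k\to\mathrm i$.

For real $b$ and nonreal $z$, we have $R_z\phi_b\in\operatorname{span}\{\phi_b,\phi_z\}$. Hence $r_k(R_{z_k}u_k)=0$. Write $u_k=v_k+c_k$ with $c_k=u_k(0)\in\mathbb R$. Then $v_k\to w$ in $X$. Using $(A^2+1)R_{\mathrm i}=A+\mathrm i$ and $Aw=\phi_0$, we find
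$$r_k(R_{z_k}v_k)\to\int\rho\,(A+\mathrm i)w=1,\qquad r_k(R_{z_k}1)\to\int\rho\,(x+\mathrm i)=\mathrm i .$$
The equation $r_k(R_{z_k}v_k)+c_k\,r_k(R_{z_k}1)=0$ now forces $c_k\to\mathrm i$. This is impossible, since each $c_k$ is real. ∎
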